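# DECREASING METRICS WITHOUT SUMMABILITY IN THE INERTIAL FORWARD-REFLECTED-BACKWARD METHOD: AN EXACT CRITERION FOR SECTORIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable metric inertial forward-reflected-backward method in an infinite-dimensional real Hilbert space, under the known bounds on inertia and stepsize. The metrics are only assumed to decrease between two uniformly positive operators $U^-\preccurlyeq U^+$. Let $s_n$ be the singular values of $U^+-U^-$. For solvable sectorial inclusions, which include the minimization of convex quadratics, convex polynomials and even convex functions, strong convergence is guaranteed if and only if $\sum\sqrt{s_n}/n<+\infty$. This admits metric changes that lie in no $\ell^p$, $p<+\infty$. For general solvable monotone inclusions, weak convergence is guaranteed if and only if $\sum s_n<+\infty$. When either condition fails, the iterates can be unbounded on a problem of the corresponding class.

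***Keywords:*** monotone inclusion, forward-reflected-backward method, decreasing metrics, Macaev ideal, triangular truncation.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitzian, $L>0$. We consider the problem

$$\text{find } x\in\mathcal H \text{ with } 0\in(A+B)x, \tag{1.1}$$

which is always assumed to be solvable. Nguyen Van Dung [1] added inertia and a variable metric to the forward-reflected-backward method of Malitsky and Tam [2], obtaining the iteration

$$x_{k+1}=J_{\gamma U_kA}\big[(1+\alpha)x_k-\alpha x_{k-1}-\gamma U_k(2Bx_k-Bx_{k-1})\big]. \tag{1.2}$$

Here the $U_k$ are self-adjoint, $0<\theta\le\mu$, and

$$0\le\alpha<\frac13,\qquad 0<\gamma<\frac{1-3\alpha}{2\mu L},\qquad \mu\,\mathrm{Id}\succcurlyeq U_k\succcurlyeq U_{k+1}\succcurlyeq\theta\,\mathrm{Id}. \tag{1.3}$$

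By [1, Theorem 3.1], $(x_k)$ converges weakly to a solution if, in addition, $(1+\eta_k)U_{k+1}\succcurlyeq U_k$ for a nonnegative summable sequence $(\eta_k)$. Under (1.3), this additional hypothesis is equivalent to

$$\sum_{k}\|U_k-U_{k+1}\|<+\infty. \tag{1.4}$$

The summability hypothesis comes from Combettes and Vu [3, 4]. A special feature of [1] is that the metrics must also decrease. In finite dimension, decrease already implies (1.4), as one sees by taking traces. In infinite dimension, it still makes $(U_k)$ converge pointwise. It is therefore natural to ask: *when is the decrease of the metrics enough by itself?*

In this paper, we answer this question for metrics that decrease between prescribed bounds $U^-\preccurlyeq U^+$. Let $s_n$ be the singular values of $U^+-U^-$. For the sectorial inclusions of Definition 2.1, and already for convex quadratic minimization, the exact condition is

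$$\sum_{n\ge1}\frac{\sqrt{s_n}}{n}<+\infty, \tag{1.5}$$

and the convergence is then strong (Theorem 3.2). Condition (1.5) says that $(U^+-U^-)^{1/2}$ belongs to the Macaev ideal [5]. It holds in every Schatten class of finite exponent, and for $s_n=(\log(n+1))^{-q}$ it holds exactly when $q>2$.

For general monotone inclusions, the exact condition is $\sum s_n<+\infty$. This much stronger condition is necessary both for smooth convex minimization and for skew linear equations (Theorem 3.3). Hence neither a potential nor linearity alone gives (1.5).

## 2. Preliminaries

### 2.1. Notations

We follow [6] for monotone operators. The scalar product is $\langle\cdot\mid\cdot\rangle$, the resolvent is $J_A=(\mathrm{Id}+A)^{-1}$, and $\mathcal S(\mathcal H)$ is the space of bounded self-adjoint operators with the Loewner order $\preccurlyeq$. For $W\succcurlyeq0$, we write $\langle x\mid y\rangle_W=\langle Wx\mid y\rangle$ and $\|x\|_W^2=\langle x\mid x\rangle_W$. The words increasing and decreasing are used in the wide sense.

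The singular values of a bounded operator $K$ are $s_n(K)=\inf\{\|K-F\|:\operatorname{rank}F<n\}$. They satisfy $s_n(XKY)\le\|X\|\|Y\|s_n(K)$, and they tend to zero exactly when $K$ is compact. For compact $K\succcurlyeq0$, they are the eigenvalues in decreasing order.

The quadratic variation of a sequence $(x_k)$ between the indices $a\le b$ is

$$V(a,b)=\max\Big\{\sum_{i=1}^N\|x_{k_i}-x_{k_{i-1}}\|^2 : N\ge 0,\ a=k_0<\dots<k_N=b\Big\}.$$

It is superadditive: $V(a,b)+V(b,c)\le V(a,c)$.

**Definition 2.1.** *A monotone operator $T\colon\mathcal H\to2^{\mathcal H}$ is called sectorial if there exist $z\in\operatorname{zer}T$ and $\kappa>0$ such that, for all $(x,u),(y,v)\in\operatorname{gra}T$,*

$$\langle u\mid x-y\rangle\le\kappa\big(\langle u\mid x-z\rangle+\langle v\mid y-z\rangle\big). \tag{2.1}$$

*Problem (1.1) is called sectorial if $A+B$ is sectorial.*

Monotonicity gives $\langle u\mid x-y\rangle\ge-\langle v\mid y-x\rangle$. Therefore (2.1) also holds with $|\langle u\mid x-y\rangle|$ on the left.

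### 2.2. Technical results

**Lemma 2.1.** *The operator $T$ is sectorial in each of the following cases.*

(i) *$T=\partial f$, where $f$ is proper, lower semicontinuous and convex, and $f(z+\cdot)$ is even for some $z$.*

(ii) *$T=\nabla f+N_F$, where $N_F$ is the normal cone of a closed affine subspace $F$, and $f$ is a continuous convex polynomial that attains its minimum over $F$.*

(iii) *$T=S(\cdot-z)$, where $S$ is linear and monotone, and $|\langle Sx\mid y\rangle|^2\le c^2\langle Sx\mid x\rangle\langle Sy\mid y\rangle$ on $\operatorname{dom}S$ for some $c\ge0$.*

*Proof.* (i) We may assume that $z=0$ and $f(0)=0$, so $f\ge0$. Then
$$\langle u\mid-y-x\rangle\le f(-y)-f(x)\le f(y)\le\langle v\mid y\rangle,$$
which gives (2.1) with $\kappa=2$.

(ii) Let $z$ be a minimizer and let $p\ge1$ bound the degree of $f$. The polynomial $g(t)=f(x+t(y-x))-f(z)$ satisfies $0\le g\le g(0)+g(1)$ on $[0,1]$. Markov's inequality for polynomials yields
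$$\langle u\mid x-y\rangle=-g'(0)\le2p^2\big(g(0)+g(1)\big).$$
By convexity, $g(0)\le\langle u\mid x-z\rangle$ and $g(1)\le\langle v\mid y-z\rangle$.

(iii) Writing $x-y=(x-z)-(y-z)$ gives (2.1) with $\kappa=1+c$. □

Let $(W_k)_{k\in\mathbb N}$ be a bounded increasing sequence in $\mathcal S(\mathcal H)$. We set $D_k=W_k-W_{k-1}$ and

$$\lambda_n(N)=\sup_{n\le k_0\le\dots\le k_N}\sum_{i=1}^N\|W_{k_i}-W_{k_{i-1}}\|,\qquad \Lambda_n=\sum_{l\ge0}\sqrt{2^{-l}\lambda_n(2^l)}. \tag{2.2}$$

In particular, $\|W_b-W_a\|\le\Lambda_n^2$ whenever $n\le a\le b$.

**Lemma 2.2.** *The following hold.*

(i) *If $\Lambda_0<+\infty$, then $\Lambda_n\to0$.*

(ii) *If $W_k-W_0\preccurlyeq D$ for all $k$ and $\sum\sqrt{s_n(D)}/n<+\infty$, then $\Lambda_0<+\infty$.*

*Proof.* (i) If $(W_k)$ were not a Cauchy sequence in norm, there would be $\varepsilon>0$ with $\lambda_0(2N)\ge N\varepsilon$ for all $N$, and $\Lambda_0$ would be infinite. Hence $\lambda_n(N)\to0$ for each fixed $N$. Since $\lambda_n\le\lambda_0$, dominated convergence applies.

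(ii) The operator $D$ is positive and compact. Let $v_1,\dots,v_N$ be unit vectors and let $P$ be the orthogonal projection onto their span. By positivity and Ky Fan's maximum principle,

$$\sum_{i=1}^N\langle(W_{k_i}-W_{k_{i-1}})v_i\mid v_i\rangle\le\sum_{i=1}^N\operatorname{tr}\big(P(W_{k_i}-W_{k_{i-1}})P\big)\le\operatorname{tr}(PDP)\le\sum_{i=1}^Ns_i(D).$$

Thus $\lambda_0(2^l)\le\sum_{j=0}^l2^js_{2^j}(D)$, and

$$\Lambda_0\le\sum_{l\ge0}\sum_{j=0}^l2^{(j-l)/2}\sqrt{s_{2^j}(D)}\le4\sum_{j\ge0}\sqrt{s_{2^j}(D)}.$$

The last series converges by Cauchy's condensation test. □

The next proof adapts the dyadic argument of the Rademacher–Menshov theorem (see [7]).

**Lemma 2.3.** *Suppose that $\Lambda_n<+\infty$. For every sequence $(x_k)$ in $\mathcal H$ and all $n\le a\le j\le b$,*

$$\sum_{k=a+1}^b\|x_k-x_j\|_{D_k}^2\le2\Lambda_n^2\,V(a,b).$$

*Proof.* We may assume that $V=V(a,b)>0$. The function $\omega(k)=V(a,k)$ is increasing, and $\|x_k-x_i\|^2\le|\omega(k)-\omega(i)|$.

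For $l\ge0$, divide $[0,V]$ into $2^l$ equal intervals, open on the right except for the last one. Their preimages under $\omega$ divide $\{a,\dots,b\}$ into at most $2^l$ cells of consecutive integers. Let $\pi_l(k)$ be the first index of the cell containing $k$. Then $\pi_0(k)=a$. For large $l$, we have $\omega(\pi_l(k))=\omega(k)$ and hence $x_{\pi_l(k)}=x_k$. Therefore

$$x_k-x_j=(x_a-x_j)+\sum_{l\ge1}\big(x_{\pi_l(k)}-x_{\pi_{l-1}(k)}\big).$$

Regard $x_a-x_j$ as the term of index $l=0$. The term of index $l$ is constant on each cell of level $l$, and its squared norm is at most $2^{1-l}V$. The sum over $k$ of its squared $D_k$-seminorms is consequently at most $2^{1-l}V\lambda_n(2^l)$. Minkowski's inequality completes the proof. □

We also need a finite form of the classical lower bound for triangular truncation [5]. We include its short proof.

**Lemma 2.4.** *Let $t_1\ge\dots\ge t_m\ge0$. There is a real $m\times m$ matrix $X$ with singular values $t_i$ whose upper triangular part $R$, diagonal included, satisfies $\|R\|\ge\pi^{-1}\sum_{i=1}^mt_i/i$.*

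*Proof.* Let $Y$ be the upper triangular matrix of ones. Its singular values are
$$\sigma_i=\Big(2\sin\frac{(2i-1)\pi}{4m+2}\Big)^{-1}\ge\frac m{\pi i}.$$
Write $Y=O_1\operatorname{diag}(\sigma_i)O_2$ with $O_1,O_2$ orthogonal, and set $X=O_1\operatorname{diag}(t_i)O_2$. If $\mathbf 1$ is the vector of ones, then
$$m\|R\|\ge\mathbf 1^\top R\mathbf 1=\operatorname{tr}(Y^\top X)=\sum_i\sigma_it_i.\qquad □$$

## 3. Decreasing metrics and convergence criteria

### 3.1. Setting and related works

We fix $\alpha,\gamma,L,\theta,\mu$ as in (1.3). From now on $W_k=U_k^{-1}$. This sequence is increasing, and $D_k$ and $\Lambda_n$ refer to it.

For the two criteria, $\mathcal H$ is infinite-dimensional and we fix $U^\pm\in\mathcal S(\mathcal H)$ with

$$\theta\,\mathrm{Id}\preccurlyeq U^-\preccurlyeq U^+\preccurlyeq\mu\,\mathrm{Id},\qquad s_n=s_n(U^+-U^-).$$

A *run* for a problem (1.1) is a sequence generated by (1.2) from arbitrary $x_{-1},x_0\in\mathcal H$ and arbitrary metrics satisfying $U^+\succcurlyeq U_k\succcurlyeq U_{k+1}\succcurlyeq U^-$.

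**Remark 3.1.** Summability conditions on the metrics are used in [3, 4, 8] and in recent work such as [9]. They can be avoided for precompact sequences when the objective has the Kurdyka–Łojasiewicz property [10]. We assume neither precompactness nor this property. Decreasing metrics occur in AdaGrad, whose iterates were shown to converge for smooth convex minimization in finite dimension in [11]. We are not aware of an earlier necessary and sufficient condition on $U^+-U^-$ for convergence of the iterates.

**Remark 3.2.** One may also regard the distance from $U_k$ to its limit as a relative error, and square summable relative errors are known to be tolerated by the proximal point algorithm [12]. For sectorial problems, our result goes well beyond this range. Let $P_i$ be the coordinate projections of $\ell^2$ and
$$U_k=\mathrm{Id}+\sum_{i>k}(\log(i+2))^{-3}P_i.$$
Then (1.5) holds with $U^-=\mathrm{Id}$ and $U^+=U_0$, although
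$$\|U_k-U_{k+1}\|=\|U_k-\mathrm{Id}\|=(\log(k+3))^{-3}$$
belongs to no $\ell^p$ with $p<+\infty$.

### 3.2. Strong convergence

Let $(x_k)$ be generated by (1.2) under (1.3). We set

$$\Delta_k=x_k-x_{k-1},\quad \delta_k=Bx_k-Bx_{k-1},\quad \rho=\alpha+\gamma\mu L,\quad \sigma=1-\alpha-2\rho>0.$$

By the definition of the resolvent,

$$u_k:=\gamma^{-1}W_{k-1}(\alpha\Delta_{k-1}-\Delta_k)+\delta_k-\delta_{k-1}\in(A+B)x_k\qquad(k\ge1). \tag{3.1}$$

For $\mu^{-1}\mathrm{Id}\preccurlyeq W\preccurlyeq\theta^{-1}\mathrm{Id}$ and $y\in\mathcal H$, let $r_k^W=\alpha\Delta_k-\gamma W^{-1}\delta_k$ and

$$\Phi_k^W(y)=(1-\alpha)\|x_k-y\|_W^2+2\langle r_k^W\mid x_k-y\rangle_W+\rho\|\Delta_k\|_W^2,\qquad\Phi_k=\Phi_k^{W_k}.$$

When $y$ is a solution, $\Phi_k(y)$ is the Lyapunov function of [1]. We need an exact identity for it at arbitrary points $y$. Below, $C$ denotes positive constants that depend only on $\alpha,\gamma,L,\theta,\mu$ and, in Theorem 3.1, on $\kappa$.

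**Lemma 3.1.** *For every $y\in\mathcal H$ and every $W$ as above,*

$$C^{-1}\big(\|x_k-y\|^2+\|\Delta_k\|^2\big)\le\Phi_k^W(y)\le C\big(\|x_k-y\|^2+\|\Delta_k\|^2\big). \tag{3.2}$$

*For $k\ge1$, set $\Gamma_k(y)=\Phi_k(y)-\Phi_k^{W_{k-1}}(y)$. Then*

$$\Phi_k(y)-\Phi_{k-1}(y)=\Gamma_k(y)-E_k-2\gamma\langle u_k\mid x_k-y\rangle, \tag{3.3}$$

*where*

$$\sigma\|\Delta_k\|_{W_{k-1}}^2\le E_k\le C\big(\|\Delta_k\|^2+\|\Delta_{k-1}\|^2\big),\qquad 0\le\Gamma_k(y)\le\|x_k-y\|_{D_k}^2+\|\Delta_k\|_{D_k}^2. \tag{3.4}$$

*Proof.* We have $\|W^{-1}\delta_k\|_W\le\sqrt\mu L\|\Delta_k\|\le\mu L\|\Delta_k\|_W$, so

$$\|r_k^W\|_W\le\rho\|\Delta_k\|_W. \tag{3.5}$$

This gives the upper bound in (3.2). It also gives $\Phi_k^W(y)\ge\sigma\|x_k-y\|_W^2+\frac\rho2\|\Delta_k\|_W^2$, and hence the lower bound.

Now take $W=W_{k-1}$. Formula (3.1) reads
$$\gamma W^{-1}u_k=-(1-\alpha)\Delta_k-r_k^W+r_{k-1}^W.$$
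Taking the $W$-scalar product with $2(x_k-y)$, we obtain (3.3) with

$$E_k=(1-\alpha-\rho)\|\Delta_k\|_W^2+\rho\|\Delta_{k-1}\|_W^2-2\langle r_{k-1}^W\mid\Delta_k\rangle_W.$$

The bounds on $E_k$ follow from (3.5). Finally, the term of $\Phi_k^W(y)$ containing $\delta_k$ does not depend on $W$. Hence

$$\Gamma_k(y)=(1-\alpha)\|x_k-y\|_{D_k}^2+2\alpha\langle\Delta_k\mid x_k-y\rangle_{D_k}+\rho\|\Delta_k\|_{D_k}^2.$$

The bounds on $\Gamma_k$ follow from the Cauchy–Schwarz inequality, because $2\alpha\le1$ and $\alpha\le\rho\le1-\alpha$. □

**Theorem 3.1.** *Assume that (1.3) holds, that $A+B$ is sectorial, and that $\Lambda_0<+\infty$. Then the sequence generated by (1.2) converges strongly to a point of $\operatorname{zer}(A+B)$.*

*Proof.* Let $z$ and $\kappa$ be as in Definition 2.1. For $k\ge1$ and $1\le a\le b$, set

$$q_k=\langle u_k\mid x_k-z\rangle\ge0,\qquad Q(a,b)=\sum_{k=a}^b\big(q_k+\|\Delta_k\|^2\big).$$

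Fix $1\le n<N$. We shall bound each of $Q(n,N)$ and $V(n,N)$ in terms of the other.

We have $\sum_{k=a+1}^b\|\Delta_k\|^2\le V(a,b)$, and $\|D_k\|\le\Lambda_n^2$ for $k>n$. Thus (3.4) and Lemma 2.3 give

$$\sum_{k=a+1}^b\Gamma_k(x_j)\le3\Lambda_n^2V(a,b)\qquad(n\le a\le j\le b). \tag{3.6}$$

Writing $x_k-z=(x_k-x_n)+(x_n-z)$, we get in the same way

$$\sum_{k=n+1}^N\Gamma_k(z)\le2\Lambda_n^2\|x_n-z\|^2+5\Lambda_n^2V(n,N).$$

We sum (3.3) with $y=z$ and use $\Phi_N(z)\ge0$. This yields

$$Q(n,N)\le c_n+C\Lambda_n^2V(n,N), \tag{3.7}$$

where $c_n$ does not depend on $N$.

For the converse estimate, let $n\le a<b\le N$. Choose $j\in\{a,\dots,b\}$ for which $q_j$ is smallest. Sectoriality gives

$$|\langle u_k\mid x_k-x_j\rangle|\le\kappa(q_k+q_j)\le2\kappa q_k\qquad(a\le k\le b).$$

By (3.3), (3.4) and (3.6),

$$\sum_{k=a+1}^b|\Phi_k(x_j)-\Phi_{k-1}(x_j)|\le C\big(Q(a,b)+\Lambda_n^2V(a,b)\big).$$

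Moreover, $\Phi_j(x_j)=\rho\|\Delta_j\|_{W_j}^2\le CQ(a,b)$. Hence $\Phi_a(x_j)$ and $\Phi_b(x_j)$ are both at most $C(Q(a,b)+\Lambda_n^2V(a,b))$. From (3.2) and the triangle inequality,

$$\|x_b-x_a\|^2\le C\big(Q(a,b)+\Lambda_n^2V(a,b)\big).$$

We add these inequalities over the intervals of a partition of $\{n,\dots,N\}$. Each index belongs to at most two intervals, and $V$ is superadditive. Together with (3.7), this gives

$$V(n,N)\le C\big(Q(n,N)+\Lambda_n^2V(n,N)\big)\le Cc_n+C\Lambda_n^2V(n,N).$$

By Lemma 2.2(i), we can fix $n$ so that the last coefficient $C\Lambda_n^2$ is at most $1/2$. Then $\sup_NV(n,N)<+\infty$. Since $\|x_b-x_a\|^2\le V(n,b)-V(n,a)$, the sequence $(x_k)$ is Cauchy.

Let $\bar x$ be its limit. By (3.1), $u_k\to0$ and $u_k-Bx_k\in Ax_k$. The graph of $A$ is closed, so $-B\bar x\in A\bar x$. □

**Remark 3.3.** Suppose that $(U_k)$ has finite $p$-variation for some $p\in[1,+\infty[$, that is, the sums $\sum_i\|U_{k_i}-U_{k_{i-1}}\|^p$ are bounded over all increasing sequences of indices. Since $\|W_j-W_k\|\le\theta^{-2}\|U_j-U_k\|$, Hölder's inequality gives $\lambda_0(N)=O(N^{1-1/p})$. Hence $\Lambda_0<+\infty$. Condition (1.4) is the case $p=1$.

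### 3.3. The exact criterion for sectorial inclusions

All our counterexamples have $A=0$. We first show that (1.2) follows slow explicit Euler sequences, uniformly in time.

**Lemma 3.2.** *Let $A=0$. Suppose that, for $a\le k<b$, we have $U_k=W^{-1}$ and*

$$y_{k+1}=y_k-\frac{\gamma}{1-\alpha}W^{-1}By_k. \tag{3.8}$$

*Then, with a constant $C_0\ge1$ depending only on $\alpha,\gamma,L,\theta,\mu$,*

$$\|x_b-y_b\|^2+\|\Delta_b\|^2\le C_0\Big(\|x_a-y_a\|^2+\|\Delta_a\|^2+\sum_{k=a+1}^b\|y_k-y_{k-1}\|^2\Big).$$

*Proof.* Let $a<k\le b$ and $\xi_k=y_k-y_{k-1}$. Here $u_k=Bx_k$. By Lemma 3.1, the monotonicity of $B$ and (3.8),

$$\Phi_k^W(y_{k-1})-\Phi_{k-1}^W(y_{k-1})\le-\sigma\|\Delta_k\|_W^2+2(1-\alpha)\langle\xi_k\mid x_k-y_{k-1}\rangle_W.$$

Direct expansion gives

$$\Phi_k^W(y_k)-\Phi_k^W(y_{k-1})=-2(1-\alpha)\langle\xi_k\mid x_k-y_{k-1}\rangle_W+(1-\alpha)\|\xi_k\|_W^2-2\langle r_k^W\mid\xi_k\rangle_W.$$

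Adding these relations and using (3.5), we get
$$\Phi_k^W(y_k)-\Phi_{k-1}^W(y_{k-1})\le(1+\rho^2/\sigma)\|\xi_k\|_W^2.$$
It remains to sum over $k$ and apply (3.2). □

**Lemma 3.3.** *In a finite-dimensional Euclidean space, let $\mu^{-1}\mathrm{Id}\preccurlyeq M_1\preccurlyeq\dots\preccurlyeq M_m\preccurlyeq\theta^{-1}\mathrm{Id}$. Let $p_0,\dots,p_m$ be points such that the vectors $\nu_n=M_n(p_{n-1}-p_n)$ satisfy*

$$\langle\nu_n\mid p_n\rangle=0,\qquad\langle\nu_n\mid p_i\rangle\le0\qquad(1\le n\le i\le m). \tag{3.9}$$

*Let $\phi(t)=\frac12\max\{t,0\}^2$. If all the products in (3.9) vanish, one may instead take $\phi(t)=\frac12t^2$. For every $\zeta>0$, there are integers $0=k_0\le\dots\le k_m$ and a function*

$$f=\sum_{n=1}^mc_n\,\phi(\langle\nu_n\mid\cdot\rangle),\qquad c_n>0,\qquad\sum_{n=1}^mc_n\|\nu_n\|^2<L,$$

*with the following property. If $A=0$, $B=\nabla f$, $x_{-1}=x_0=p_0$, and $U_k=M_n^{-1}$ for $k_{n-1}\le k<k_n$, then*
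$$\|x_{k_m}-p_m\|^2+\|\Delta_{k_m}\|^2<\zeta.$$

*Proof.* Any such $f$ is convex and has an $L$-Lipschitzian gradient. We use induction on $m$, the case $m=0$ being trivial. Choose $c_n,k_n$ for $n<m$ with tolerance $\zeta/(4C_0)$. If $p_m=p_{m-1}$, take $k_m=k_{m-1}$ and any $c_m>0$.

Otherwise, add the last term of $f$ with a small coefficient $c_m$. The first $k_{m-1}$ iterates depend continuously on $c_m$, so the strict estimate at time $k_{m-1}$ persists. The bound on $\sum c_n\|\nu_n\|^2$ persists as well.

By (3.9), the gradients of the first $m-1$ terms vanish on the segment $[p_{m-1},p_m]$. Hence, for small $c_m$, the sequence (3.8) with $W=M_m$ that starts from $p_{m-1}$ is

$$y_{k_{m-1}+i}=p_m+(1-h)^i(p_{m-1}-p_m),\qquad h=\frac{c_m\gamma}{1-\alpha}\|p_{m-1}-p_m\|_{M_m}^2\in\,]0,1[.$$

Its squared increments sum to at most $h\|p_{m-1}-p_m\|^2$. Fix $c_m$ so small that this is less than $\zeta/(4C_0)$. Lemma 3.2 then gives $\|x_b-y_b\|^2+\|\Delta_b\|^2\le\zeta/2$ for all $b\ge k_{m-1}$. Since $y_b\to p_m$, any sufficiently large $k_m$ works. □

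We now reduce the construction of unbounded runs to finite dimension. Put $Z=(U^+)^{1/2}$. For $A=0$, replacing $x_k,B,U_k$ by $Z^{-1}x_k,\ ZBZ,\ Z^{-1}U_kZ^{-1}$ preserves (1.2). It also preserves each of three types of operators: gradients of convex functions, positive self-adjoint operators, and skew-adjoint operators.

If the new operator is $\theta L$-Lipschitzian, then the original one is $L$-Lipschitzian. The constants $(\theta/\mu,1,\theta L)$ may replace $(\theta,\mu,L)$ in (1.3). For the counterexamples, we may therefore assume that

$$U^+=\mathrm{Id},\qquad(U^-)^{-1}=\mathrm{Id}+D,$$

where $s_n(D)$ is comparable to the original $s_n$ up to constant factors.

Suppose that $D$ has infinite rank. There are an orthonormal sequence $(\psi_i)$ and numbers $d_1\ge d_2\ge\dots>0$ such that

$$D\succcurlyeq D':=\sum_id_i\langle\psi_i\mid\cdot\rangle\psi_i.$$

Indeed, for compact $D$ we take $d_i=s_i(D)$. For noncompact $D$, the spectral theorem allows a constant sequence $(d_i)$. With these choices, $\sum d_i$ diverges if $\sum s_i$ does, and $\sum\sqrt{d_i}/i$ diverges if $\sum\sqrt{s_i}/i$ does.

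A *block* consists of:

- the span $\mathcal E$ of finitely many $\psi_i$;
- a monotone, $L$-Lipschitzian, positively homogeneous operator $B$ on $\mathcal E$;
- an increasing sequence $(W_k)$ on $\mathcal E$ with $\mathrm{Id}\preccurlyeq W_k\preccurlyeq\mathrm{Id}+D'|_{\mathcal E}$;
- a starting point $x_{-1}=x_0\in\mathcal E\setminus\{0\}$.

Its *gain* is $\sup_k\|x_k\|/\|x_0\|$, for the iteration (1.2) with $A=0$. A finite list of metrics is extended by repeating its last term.

**Lemma 3.4.** *Fix one of the three types of operators above. Suppose that, for every $i_0$, there are blocks of this type with arbitrarily large gain that use only vectors $\psi_i$ with $i>i_0$. Then there is an unbounded run for a problem with $A=0$, $B$ of this type, and $B0=0$.*

*Proof.* Choose mutually orthogonal blocks, the $j$th having gain greater than $4^j$. By homogeneity, its starting point may be given norm $2^{-j}$. Take the direct sums of the operators, metrics and starting points, with $B=0$ and $W_k=\mathrm{Id}$ on the remaining orthogonal complement.

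The resulting operator is $L$-Lipschitzian, vanishes at $0$, and has the same type. In the gradient case, its potential is the sum of the potentials normalized to vanish at $0$. The metrics satisfy $\mathrm{Id}\preccurlyeq W_k\preccurlyeq W_{k+1}\preccurlyeq\mathrm{Id}+D$. The blocks evolve independently, so $\sup_k\|x_k\|\ge2^j$ for every $j$. □

**Theorem 3.2.** *In the setting of Section 3.1, the following are equivalent.*

(i) *$\sum_n\sqrt{s_n}/n<+\infty$.*

(ii) *For every sectorial problem (1.1), every run converges strongly to a solution.*

(iii) *For $A=0$ and every $B\in\mathcal S(\mathcal H)$ with $0\preccurlyeq B\preccurlyeq L\,\mathrm{Id}$, every run is bounded.*

*Proof.* We have
$$W_k-W_0\preccurlyeq(U^-)^{-1}-(U^+)^{-1}=(U^-)^{-1}(U^+-U^-)(U^+)^{-1}.$$
Thus (i) implies (ii) by Lemma 2.2(ii) and Theorem 3.1. By Lemma 2.1(i), (ii) implies (iii).

Suppose that (i) fails. We construct the blocks required by Lemma 3.4. Fix $i_0$ and put $t_i=\sqrt{d_{i_0+1+i}/2}$ for $i\ge0$. Let $X$ and $R$ be given by Lemma 2.4 for $t_1,\dots,t_m$. Then

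$$\tau:=\|R\|\ge\frac1\pi\sum_{i=1}^m\frac{t_i}i\to+\infty\qquad(m\to+\infty). \tag{3.10}$$

Choose unit vectors $c,v\in\mathbb R^m$ with $Rc=\tau v$. Define

$$\tilde X=[\,X\ \ t_0v\,],\qquad\tilde R=[\,R\ \ t_0v\,],\qquad\tilde c=(c,1),$$

$$G=(\tau+t_0)\operatorname{diag}(\tau,\dots,\tau,t_0)-\tilde R^\top\tilde R.$$

For $(\xi,s)\in\mathbb R^m\times\mathbb R$, the Cauchy–Schwarz inequality gives

$$\|R\xi+t_0sv\|^2\le(\tau\|\xi\|+t_0|s|)^2\le(\tau+t_0)(\tau\|\xi\|^2+t_0s^2),$$

with equality throughout at $\tilde c$. Consequently,

$$G\succcurlyeq0,\qquad\tilde c^\top G\tilde c=0,\qquad G_{m+1,m+1}=\tau t_0. \tag{3.11}$$

Let $w_k^\top$ be the $k$th row of $\tilde X$ and let $(e_i)$ be the standard basis of $\mathbb R^{m+1}$. On $\mathcal E=\mathbb R^{m+1}\times\mathbb R^{m+1}$, set

$$M_n=\Big(\mathrm{Id}+\sum_{k=1}^nw_kw_k^\top\Big)\oplus\mathrm{Id},\qquad g_i=(e_i,G^{1/2}e_i),\qquad p_n=\sum_{i=n+1}^{m+1}\tilde c_ig_i.$$

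For $1\le n<i\le m+1$, we have

$$\langle M_ng_n\mid g_i\rangle=\sum_{k=1}^n\tilde X_{kn}\tilde X_{ki}+G_{ni}=(\tilde R^\top\tilde R)_{ni}+G_{ni}=0.$$

Since $p_{n-1}-p_n=\tilde c_ng_n$, all the products in (3.9) vanish. By (3.11),

$$\|p_0\|^2=2,\qquad\|p_m\|^2=1+\tau t_0.$$

It remains to check the upper bound on the metrics. The quadratic form of $M_m-\mathrm{Id}$ is

$$\|X\xi+t_0sv\|^2\le2\|X\xi\|^2+2t_0^2s^2,$$

where $(\xi,s)$ is the first component in $\mathcal E$. The form on the right has the eigenvalues $d_{i_0+1},\dots,d_{i_0+m+1}$ and $m+1$ zero eigenvalues. We can therefore identify $\mathcal E$ isometrically with the span of $\psi_{i_0+1},\dots,\psi_{i_0+2m+2}$ in such a way that $M_m\preccurlyeq\mathrm{Id}+D'|_{\mathcal E}$.

Lemma 3.3 with $\phi(t)=t^2/2$ now gives a block with a positive self-adjoint operator and gain at least $\sqrt{\tau t_0/2}$. The number $t_0>0$ does not depend on $m$, so the gain is arbitrarily large by (3.10). By Lemma 3.4, (iii) fails. □

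### 3.4. The exact criterion for general inclusions

Without sectoriality the answer is different. The first construction below borrows the idea of successive quarter turns from the counterexamples to strong convergence of Baillon [13] and Hundal [14].

**Theorem 3.3.** *In the setting of Section 3.1, the following are equivalent.*

(i) *$\sum_ns_n<+\infty$.*

(ii) *For every solvable problem (1.1), every run converges weakly to a solution.*

(iii) *Every run is bounded whenever $A=0$ and $B=\nabla f$, where $f$ is convex, has a minimizer, and has an $L$-Lipschitzian gradient.*

(iv) *Every run is bounded whenever $A=0$ and $B$ is linear and skew-adjoint with $\|B\|\le L$.*

*Proof.* If (i) holds, then
$$\sum_k\|U_k-U_{k+1}\|\le\sum_k\operatorname{tr}(U_k-U_{k+1})\le\operatorname{tr}(U^+-U^-)<+\infty.$$
Thus (ii) follows from [1, Theorem 3.1], as recalled in Section 1. Clearly (ii) implies (iii) and (iv).

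Suppose that (i) fails, so that $\sum d_i=+\infty$, and fix $i_0$. We construct blocks of both types. For numbers $\beta_1,\dots,\beta_m>1$, let

$$M^{(n)}=\operatorname{diag}(\beta_1,\dots,\beta_n,1,\dots,1)\qquad(1\le n\le m)$$

be matrices of order $m+1$.

*Convex blocks.* Take $\beta_n=1+d_{i_0+n}$ and $\mathcal E=\mathbb R^{m+1}$, with $e_n$ identified with $\psi_{i_0+n}$. Let $N\ge2$, $\varphi=\pi/(2N)$, $\ell_1=1$ and $\ell_{n+1}=\ell_n\sqrt{\beta_n}(\cos\varphi)^N$. At stage $n$ we use the matrix $M^{(n)}$ and the points

$$p_{n,i}=\ell_n\sqrt{\beta_n}\,(\cos\varphi)^i\Big(\cos(i\varphi)\frac{e_n}{\sqrt{\beta_n}}+\sin(i\varphi)e_{n+1}\Big),\qquad0\le i\le N.$$

They lead from $\ell_ne_n$ to $\ell_{n+1}e_{n+1}$, so the stages form one chain. The vector $p_{n,i-1}-p_{n,i}$ is a positive multiple of

$$\sin(i\varphi)\frac{e_n}{\sqrt{\beta_n}}-\cos(i\varphi)e_{n+1}.$$

Its $M^{(n)}$-scalar product with $p_{n,j}$ has the sign of $\sin((i-j)\varphi)$. This is zero for $j=i$ and negative for $j>i$. Its product with any point of a later stage is nonpositive, because such a point has $n$th coordinate zero and $(n+1)$th coordinate nonnegative. Hence the chain satisfies (3.9).

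As $N\to+\infty$, we have $\ell_{m+1}\to\sqrt{\beta_1\cdots\beta_m}$. This product is unbounded in $m$. By Lemmas 3.3 and 3.4, (iii) fails.

*Skew blocks.* Take $\beta_n=1+d_{i_0+2n}$. Regard $\mathcal E=\mathbb C^{m+1}$ as a real space whose $n$th coordinate plane is spanned by $\psi_{i_0+2n-1}$ and $\psi_{i_0+2n}$. Then $M^{(m)}\preccurlyeq\mathrm{Id}+D'|_{\mathcal E}$, and $\beta_1\cdots\beta_m$ is again unbounded because $(d_i)$ decreases.

Set $\omega_1=1$ and $\omega_{n+1}=\omega_n/\beta_n$. Let $F$ have ones immediately above and below the diagonal, and zeros elsewhere. For $\varepsilon>0$, the operator

$$S=\mathrm i\big(\operatorname{diag}(\omega_1,\dots,\omega_{m+1})+\varepsilon F\big)$$

is skew-adjoint. In the variable $\tilde y=(M^{(n)})^{1/2}y$, the equation $M^{(n)}\dot y=-Sy$ becomes $\dot{\tilde y}=-\mathrm iH_n\tilde y$, where

$$H_n=\operatorname{diag}(\omega_2,\dots,\omega_{n+1},\omega_{n+1},\dots,\omega_{m+1})+\varepsilon(M^{(n)})^{-1/2}F(M^{(n)})^{-1/2}.$$

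The diagonal value $\omega_{n+1}$ occurs exactly at positions $n$ and $n+1$, which are coupled by the entry $\varepsilon/\sqrt{\beta_n}$. By first-order perturbation theory for Hermitian matrices [15, Chapter II], $H_n$ has eigenvectors $(e_n\pm e_{n+1})/\sqrt2+O(\varepsilon)$ with eigenvalues $\omega_{n+1}\pm\varepsilon/\sqrt{\beta_n}+O(\varepsilon^2)$. Here $m$ is fixed.

In time $T_n=\pi\sqrt{\beta_n}/(2\varepsilon)$, the flow in the variable $y$ therefore sends $e_n$ to $\sqrt{\beta_n}\,\chi_ne_{n+1}+O(\varepsilon)$, with $|\chi_n|=1$. This flow is complex linear and preserves $\|\cdot\|_{M^{(n)}}$, so it is bounded uniformly in $\varepsilon$. Starting from $e_1$ and applying the $m$ flows in turn, we reach a point of norm $\sqrt{\beta_1\cdots\beta_m}+O(\varepsilon)$.

Fix a small $\varepsilon$. For $h>0$, take $B=(1-\alpha)hS/\gamma$ and $x_{-1}=x_0=y_0=e_1$. Use $U_k=(M^{(n)})^{-1}$ for $\lceil T_n/h\rceil$ steps, successively for $n=1,\dots,m$. Then (3.8) is Euler's method with step $h$ for these flows. As $h\to0$, its endpoint tends to the point above, the sum of its squared increments is $O(h)$, and eventually $\|B\|\le L$.

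Applying Lemma 3.2 $m$ times shows that (1.2) has the same limiting endpoint. We obtain blocks of arbitrarily large gain, so (iv) fails by Lemma 3.4. □

**Remark 3.4.** Let $U^-=\theta\,\mathrm{Id}$ and $U^+=\mu\,\mathrm{Id}$ with $\theta<\mu$. In infinite dimension, Theorem 3.2 shows that (1.3) alone does not ensure boundedness even for convex quadratics, however close $\mu/\theta$ is to $1$. In $\mathbb R^d$, condition (1.4) is automatic. Even there, the convex blocks show that $\sup_k\|x_k\|/\|x_0\|$ can exceed any number below $(\mu/\theta)^{(d-1)/2}$, with diagonal metrics, $x_{-1}=x_0$, and $0$ a minimizer.

## 4. Conclusions

Under the parameter bounds (1.3), we determined the operator intervals in which the decrease of the metrics alone guarantees convergence of the inertial forward-reflected-backward method. For general monotone inclusions, the width $U^+-U^-$ must be of trace class. For sectorial inclusions, it is necessary and sufficient that its square root belong to the Macaev ideal, and the convergence is then strong. Our quadratic counterexamples use metrics that need not commute, so we have not determined the exact condition for sectorial inclusions when all metrics are required to be diagonal.
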